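# On the Price of Nonnegativity in Variance Estimation of Infinite-Order U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a U-statistic with kernel size $k\le n/2$ has an unbiased estimator, which Xu, Zhu and Shao (2022) apply to random forests. That estimator can be negative, and truncation, extrapolation and smoothing have been proposed as repairs. We determine how well any repair can work. A nonnegative estimator that never underestimates the variance on average must, in the worst case, overestimate it by a factor $(1-o(1))L$, where $L=k(n-1)/(n-k)$. This is the factor of the jackknife, which is therefore asymptotically minimax among all nonnegative estimators. We then find the trade-off between these two extremes. If overestimation by a factor $C$ is tolerated, the smallest worst-case expected negative part is $C\exp\{\Theta(\min[k,\sqrt{k\log(C/(C-1))}\,])\}$ times the variance. For $1\ll C\ll k$, the exponent is $(\pi/2+o(1))\sqrt{L/C}$. The lower bounds hold for binary data and a known kernel. For an ensemble of $m$ base learners, the price of nonnegativity is asymptotically $\log m/\log(n/k)$.

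## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $h$ be a symmetric kernel of size $k$. The U-statistic of Hoeffding (1948) is
$$
U_n=\binom nk^{-1}\sum_{|S|=k}h(S),
$$
where $S$ ranges over the subsamples of size $k$. When $h$ is the prediction of a tree and $k$ grows with $n$, this is a model for a subsampled random forest (Mentch and Hooker, 2016). Inference requires an estimator of $V=\operatorname{Var}_P(U_n)$.

Two kinds of estimators are in use. Those of jackknife type are nonnegative. They are consistent under conditions that make the linear part of $U_n$ dominant (Peng, Mentch and Stefanski, 2021; Juergens, 2025), but the jackknife counts an interaction of order $j$ about $j$ times (Efron and Stein, 1981). The other kind is exactly unbiased whenever $k\le n/2$ (Folsom, 1984; Schucany and Bankson, 1989; Wang and Lindsay, 2014). Xu, Zhu and Shao (2022) show that these unbiased estimators coincide. They also prove ratio consistency for $k=O(n^{1/2-\epsilon})$ under covariance conditions.

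However, the unbiased estimator can be negative. Wang and Chen (2015) respond with extrapolation, and Xu, Zhu and Shao (2022) with local smoothing. Le Minh (2026), who treats exchangeable arrays, truncates at zero. It is natural to ask for an estimator that has both properties: nonnegativity, and a bias that stays small for large $k$.

Some conflict between these properties is known. In linear variance component models, Pukelsheim (1981) characterizes when nonnegative unbiased quadratic estimators exist, and Hartung (1981) minimizes the bias of nonnegative quadratic estimators. Jacob and Thiery (2015) study the existence of nonnegative unbiased estimators of functions of a mean. Closest to our setting, Zhang (2026) shows that nonnegative unbiased estimation is special to the highest Hoeffding component of a kernel. These results concern exact unbiasedness or quadratic forms. We know of no earlier bound on the bias of arbitrary nonnegative estimators of $V$, or on the negative values of nearly unbiased ones.

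We make three contributions. First, we show that no nonnegative estimator improves on the worst-case bias of the jackknife, even in the leading constant. Second, we determine the trade-off between bias and negativity. In particular, being correct on average within any fixed factor forces an expected negative part of $e^{c\sqrt k}$ times the variance. The optimal trade-off is attained by signed combinations of iterated jackknives and, at the end of smallest bias, by the unbiased estimator. Third, we find the price of nonnegativity for ensembles with finitely many members.

We begin with the variance decomposition and the criteria used to compare estimators.

## 2. Variance of U-statistics

Write $(x)_j=x(x-1)\cdots(x-j+1)$. Throughout, $P$ ranges over the laws with $\mathrm E_Ph^2<\infty$. The Hoeffding decomposition (Lee, 1990) is
$$
h(S)=\theta+\sum_{j=1}^k\ \sum_{A\subset S,\,|A|=j}g_j(X_A).
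$$
Each $g_j$ is symmetric and has mean zero in each argument, so distinct terms are orthogonal. Put $V_j=\binom kj^2\binom nj^{-1}\mathrm Eg_j^2$. Then
$$
V=\sum_{j=1}^kV_j,\qquad V^{(h)}:=\operatorname{Var}h(S)=\sum_{j=1}^kR_jV_j,\qquad R_j=\frac{(n)_j}{(k)_j}.\tag{1}
$$

An *estimator* is any integrable function $T$ of the data and of independent auxiliary randomness. It may depend on $n$, $k$ and $h$ in any way. Thus resampling, refitting and smoothing are all allowed. Write $T^-=\max(-T,0)$.

**Definition 2.1.** For $C\ge1$, an estimator $T$ is *$C$-calibrated* if
$$
V\le \mathrm E_PT\le CV\quad\text{for all }P.
$$
Its *negative mass* $\nu(T)$ is the least $\nu\in[0,\infty]$ such that $\mathrm E_PT^-\le\nu V$ for all $P$.

The lower constant $1$ is only a normalization: an estimator whose mean always lies in $[aV,bV]$, with $a>0$, becomes $(b/a)$-calibrated after division by $a$. We study
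$$
\begin{aligned}
\kappa_{n,k}&=\sup_h\ \inf\{C:\text{ some }T\ge0\text{ is }C\text{-calibrated}\},\\
\nu_{n,k}(C)&=\sup_h\ \inf\{\nu(T):T\text{ is }C\text{-calibrated}\}.
\end{aligned}
$$
In both quantities, the estimator is chosen after the kernel. Clearly $\nu_{n,k}(C)$ is nonincreasing in $C$.

## 3. Methodology

We first review the two standard estimators, and then develop the tools for our lower and upper bounds. The lemmas of this section are proved in Appendix C.

### 3.1. Existing Estimators and Their Limitations

Let $U^{(-i)}$ be the U-statistic computed without $X_i$. The jackknife $\hat V_J=\frac{n-1}{n}\sum_i(U^{(-i)}-U_n)^2$ satisfies the classical identity
$$
\mathrm E\hat V_J=\sum_{j=1}^kL_jV_j,\qquad L_j=\frac{j(n-1)}{n-j}.\tag{2}
$$
It is therefore nonnegative and $L$-calibrated, where $L:=L_k$. For $k\le n/2$ we have $k\le L\le2k$.

For $k\le n/2$, the unbiased estimator of Xu, Zhu and Shao (2022) equals
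$$
\hat V_u=U_n^2-\hat\Theta,
$$
where $\hat\Theta$ is the average of $h(S)h(S')$ over disjoint pairs. Its negative values can be very large relative to $V$.

**Example 1.** Let $n=2k$, $X_i\in\{-1,1\}$ and $h=x_1\cdots x_k$. Then $\hat V_u=U_n^2-X_1\cdots X_n$. For fair signs, $V=\mathrm EU_n^2=\binom nk^{-1}$, whereas $\mathrm E\hat V_u^-\ge\frac12-V$. Truncation at zero therefore produces an exponentially large relative bias.

### 3.2. A Generating Function View

Let the data be Bernoulli($p$), and put $z=p/(1-p)$. For a statistic $Y$, define the polynomial
$$
G_Y(z)=(1+z)^n\,\mathrm E_pY=\sum_{x\in\{0,1\}^n}\mathrm E(Y\mid X=x)\,z^{|x|},
$$
where $|x|$ counts the ones in $x$. If $Y\ge0$, its coefficients are nonnegative. This observation is familiar from Bernoulli factories; see Jacob and Thiery (2015, Section 3.2).

Let $v(z)=(1+z)^n\operatorname{Var}_p(U_n)$, and let $u_i$ be the value of $U_n$ on samples with $i$ ones.

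**Lemma 3.1.** *Let $T$ be $C$-calibrated and let $z_0>0$.*

*(a) $v\le G_T\le Cv$ on $[0,\infty)$, $G_T(0)=0$, and $G_T'(0)\ge n(u_0-u_1)^2$.*

*(b) $|G_T(z)|\le\{C+2\nu(T)\}\,v(z_0)$ for all complex $z$ with $|z|\le z_0$.*

*(c) If $T\ge0$, then $Cv(z_0)\ge nz_0(u_0-u_1)^2$.*

**Example 1 (continued).** Count the observations equal to $-1$ as ones. By the symmetry of the hypergeometric law, $\binom niu_i$ is the coefficient of $y^i$ in $(1-y)^k(1+y)^k$. Hence $u_0=1$ and $u_1=0$, and for $0\le z<1$,
$$
v(z)\le G_{U_n^2}(z)=\sum_i\binom ki^2\binom{2k}{2i}^{-1}z^{2i}\le\frac1{1-z^2}.
$$
Part (c) with $z_0=1/\sqrt3$ shows that every nonnegative $C$-calibrated estimator has $C\ge 2n/(3\sqrt3)>0.38n$. The jackknife achieves $C=n-1$.

### 3.3. A Least Favorable Kernel

To obtain sharp constants, we want $v$ to rise steeply at zero and then stay bounded for as long as possible. Fix $p_0\in(0,1)$, and let $q_0=1-p_0$ and $z_0=p_0/q_0$. Take the kernel
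$$
h(x_1,\dots,x_k)=\sum_{A\subset\{1,\dots,k\}}R_{|A|}\,q_0^{\,n-|A|}\prod_{i\in A}(p_0-x_i).\tag{3}
$$
Its U-statistic is the projection, under Bernoulli($p_0$), of the indicator of the all-zero sample onto polynomials of degree at most $k$.

**Lemma 3.2.** *Let $\tau=\Pr\{\mathrm{Bin}(n,p_0)>k\}$. For the kernel (3),*
$$
u_0-u_1=\Pr\{\mathrm{Bin}(n-1,p_0)<k\},
$$
*and for $0\le z\le z_0$,*
$$
v(z)\le G_{U_n^2}(z)\le1,\qquad \bigl|G_{U_n^2}(z)-v(z)-(1+z)^{-n}\bigr|\le2\sqrt\tau .
$$
*If $b=\min(k,n-k)>216$, the choice $np_0=k-b^{2/3}$ gives*
$$
nz_0(u_0-u_1)^2\ge(1-6b^{-1/3})L.\tag{4}
$$

### 3.4. Signed Combinations of Iterated Jackknives

Our estimators are built from a within-sample version of the iterated jackknives of Houdré (1997) and Bousquet and Houdré (2019).

Fix $l$ disjoint ordered pairs of observations, and delete one member of each pair in all $2^l$ ways. Let $\Delta$ be the signed sum of the resulting U-statistics on $n-l$ observations, with sign $-1$ raised to the number of deleted second members. Define
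$$
J_l=\frac{(n-l)_l}{2^l(n)_l}\times\{\text{average of }\Delta^2\text{ over all choices of the pairs}\}.
$$
Then $J_l\ge0$ and $\hat V_J=(n-1)J_1$.

**Lemma 3.3.** *For $1\le l\le\min(k,n-k)$,*
$$
\mathrm EJ_l=\sum_{j=1}^k\psi_l(j)V_j,\qquad\text{where }\ \psi_l(j)=\frac{(j)_l}{(n-j)_l}.
$$

The next lemma converts a polynomial $Q$ into an estimator. Let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Put $y_j=L_j/L$, so that $j/L\le y_j\le1$ for $0\le j\le k$.

**Lemma 3.4.** *Let $k\le n/2$, let $1\le D\le k/2$ be an integer, and put $w_j=(n-j)^D/(n-j)_D$. Then*
$$
1\le w_j\le e^{D^2/k}\quad\text{and}\quad w_j\le w_0e^{Dy_j/4}\qquad(0\le j\le k).
$$
*For every real polynomial $Q$ of degree at most $D$, there is a linear combination $T_Q$ of $J_1,\dots,J_D$ such that, for all $h$ and $P$,*
$$
\mathrm ET_Q=\sum_{j=1}^k\{w_jQ(y_j)-w_0Q(0)\}V_j,\qquad \mathrm E|T_Q|\le e^{D^2/k}\|Q\|_1V.
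$$

## 4. Theoretical Results

### 4.1. Main Results

The first theorem shows that the worst-case bias of the jackknife is forced by nonnegativity alone. It also covers $k>n/2$.

**Theorem 4.1 (Optimality of the jackknife).** *Let $1\le k<n$ and $b=\min(k,n-k)$. Then*
$$
(1-6b^{-1/3})\,\frac{k(n-1)}{n-k}\ \le\ \kappa_{n,k}\ \le\ \frac{k(n-1)}{n-k}.
$$

A smaller bias must therefore be paid for with negative values. The next two theorems give the cost. Define
$$
\Psi_k(C)=\min\Bigl\{k,\ \sqrt{k\log\tfrac{C}{C-1}}\Bigr\},\qquad\Psi_k(1)=k.
$$

**Theorem 4.2 (Trade-off between bias and negativity).** *There are absolute constants $c_1,c_2,c_3>0$ such that, for $k\le n/2$ and $1\le C\le c_3k$,*
$$
c_1\Psi_k(C)\le\log\frac{\nu_{n,k}(C)}{C}\le c_2\Psi_k(C).
$$

**Theorem 4.3 (Sharp exponent).** *Along any sequence with $k\le n/2$, $C\to\infty$ and $L/C\to\infty$,*
$$
\log\frac{\nu_{n,k}(C)}{C}=\Bigl(\frac\pi2+o(1)\Bigr)\sqrt{\frac LC}.
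$$

The lower bounds use only Bernoulli laws and kernels of the form (3). The upper bounds use quadratic forms in the values $h(S)$, with coefficients depending only on $(n,k,C)$. Thus, at this precision, adapting the estimator to the kernel brings no worst-case gain.

Since $\mathrm E\max(T,0)=\mathrm ET+\mathrm ET^-$, the theorems also describe truncation. Truncating an estimator that is calibrated within a fixed factor gives a worst-case factor of at least $e^{c\sqrt k}$, whereas the jackknife has factor at most $2k$.

The exponent can also be identified at the unbiased endpoint.

**Proposition 4.4 (Unbiased estimators).** *Let $k\le n/2$ and $\Gamma=\binom nk\binom n{2k}^{-1/2}$. Then*
$$
\frac{\Gamma}{4k^{1/4}}-1\le\nu_{n,k}(1)\le\sup_h\nu(\hat V_u)\le k\Gamma\le k4^k.
$$
*Here $\Gamma=2^{(1+o(1))k}$ if $k\to\infty$ and $k=o(n)$, while $\Gamma=\binom{2k}k$ if $n=2k$.*

The Bernoulli laws behind Theorem 4.1 come close to a point mass. A diverging price persists in a regular parametric model.

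**Proposition 4.5 (Normal data).** *There is an absolute constant $c>0$ with the following property. For all large $k$ and all $n\ge k$, there is a polynomial kernel such that any $T\ge0$ satisfying $V\le\mathrm ET\le CV$ under every $N(\mu,1)$ with $|\mu|\le1$ has $C\ge c\sqrt k/\log k$.*

### 4.2. Proof Roadmap

For the kernel (3), $v$ is close to $1-(1+z)^{-n}$ on $[0,z_0]$, and $nz_0$ can be taken close to $L$.

- The polynomial $G_T$ of a calibrated estimator starts with slope at least about $n$ and stays below $C$ on $[0,z_0]$. With nonnegative coefficients, this requires $C\ge(1-o(1))L$.
- With signed coefficients, it requires $G_T$ to be large on the circle $|z|=z_0$. The substitution $z=z_0\tanh^2\zeta$ gives a problem on a strip, where Bernstein's inequality yields the constant $\pi/2$.
- Conversely, Lemma 3.4 turns nearly extremal functions for the same problem into estimators.

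Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) use Hadamard's theorems in a similar way, to balance bias against coefficient size in population recovery. Our polynomial for bounded $C$ follows the small-error approximations of Kahn, Linial and Samorodnitsky (1996) and Buhrman et al. (1999). The proofs are in Appendix B.

## 5. Application to Random Forests

The matched sample scheme of Xu, Zhu and Shao (2022) draws $B$ independent groups of $M\le n/k$ disjoint subsamples. They show that the average of the resulting $m=MB$ kernels has variance
$$
W=\Bigl(1-\frac1B\Bigr)V+\frac{V^{(h)}}m.\tag{5}
$$
The same formula holds for $M=1$, which is ordinary random subsampling. In this section, calibration and negative mass are defined with $W$ in place of $V$. The second term of (5) dominates the contribution of high-order interactions, so the role of $k$ passes to
$$
d_*=\frac{\log m}{\log(n/k)}.
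$$

**Theorem 5.1 (Finite ensembles).** *Suppose $k\le n/2$, $d_*\to\infty$ and $d_*=o(k)$.*

*(i) In the worst case over kernels, the best calibration factor of a nonnegative estimator of $W$ is $(1+o(1))d_*$.*

*(ii) There is an absolute constant $c>0$ such that, for each fixed $C$, eventually some kernel forces every $C$-calibrated estimator of $W$ to have negative mass at least $\exp(c\sqrt{d_*/C})$. For $C=1$, the bound improves to $\exp(cd_*)$.*

For half-sampling, the price of nonnegativity is thus asymptotic to $\log_2m$. In that setting, every unbiased estimator, including the matched sample estimator, has worst-case negative mass at least a fixed power of $m$. The upper bound in (i) uses the complete jackknife, so it is not a statement about computational cost. The proof is in Appendix D.

## 6. Discussion

The unbiased estimator and the jackknife lie at the two ends of one trade-off, and each is essentially optimal at its end. No smoothing, resampling or extrapolation can combine their guarantees for general kernels. We close with some limitations.

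First, our bounds concern expectations in the worst case. They are compatible with the ratio consistency theorem of Xu, Zhu and Shao (2022), whose assumptions give $\mathrm E\hat V_u^-=O(n^{-1/2})V$. They show that assumptions of some kind are needed for such a bound, however slowly $k$ grows.

Second, the kernels we construct are not CART trees. The price of nonnegativity for a particular tree algorithm may be much smaller.

Finally, we have not found the sharp constant in Theorem 4.2 for bounded $C>1$, the trade-off for $k>n/2$, or the exact order in the normal model of Proposition 4.5.

## Appendix A. Classical Inequalities

**(A1) Three-lines theorem.** If $F$ is bounded and holomorphic on a closed horizontal strip, then $t\mapsto\log\sup_x|F(x+it)|$ is convex.

We use the following consequence. Suppose a polynomial $g$ satisfies $|g|\le1$ on $[0,1]$ and $|g|\le K$ on the closed unit disk, where $K\ge1$. Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, on that strip
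$$
|g(\tanh^2\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|},\qquad\sigma=\frac4\pi\log K.\tag{6}
$$

**(A2) Bernstein's inequality** (Boas, 1954, Chapter 11). If $F$ is entire of exponential type at most $\sigma$ and $|F|\le1$ on $\mathbb R$, then $|F^{(r)}|\le\sigma^r$ on $\mathbb R$.

**(A3) Bernstein's ellipse bound.** A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\rho^D$ on and inside the ellipse with foci $\pm1$ and sum of semi-axes $\rho$.

For $|y|\le1$, the point $2y-1$ lies on or inside the ellipse with $\rho=3+\sqrt8<6$. By Cauchy's estimate, a polynomial $Q$ of degree at most $D$ with $|Q|\le1$ on $[0,1]$ therefore has $\|Q\|_1\le(D+1)6^D\le12^D$.

**(A4) Binomial bounds.** Chernoff's bound gives $\Pr\{\mathrm{Bin}(n,p)\ge2np\}\le e^{-np/3}$. For integers $1\le r\le n$, we have $\Pr\{\mathrm{Bin}(n,r/n)=r\}\ge(8r)^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7).

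## Appendix B. Proof of Main Results

### B.1. Proof of Theorem 4.1

The upper bound follows from (2). The lower bound is trivial for $b\le216$. Otherwise, take the kernel (3) with $np_0=k-b^{2/3}$. Since $v(z_0)\le1$, Lemma 3.1(c) and (4) give the claim. ∎

### B.2. Proof of Theorem 4.3

**Lower bound.** The hypotheses imply $k\to\infty$. Use the kernel of Appendix B.1, and let $T$ be $C$-calibrated with $\nu=\nu(T)<\infty$. Put
$$
g(y)=1-\frac{2G_T(z_0y)}C,\qquad\Phi(\zeta)=g(\tanh^2\zeta).
$$
By Lemmas 3.1 and 3.2, $|g|\le1$ on $[0,1]$ and $|g|\le K:=3+4\nu/C$ on the unit disk. Hence (6) applies. By Lemma 3.1(a) and (4),
$$
|\Phi''(0)|=\frac{4z_0G_T'(0)}C\ge(4-o(1))\frac LC .\tag{7}
$$
The right side diverges, so Cauchy's estimate forces $K\to\infty$ and hence $\sigma\to\infty$.

The functions $\zeta\mapsto\Phi(\zeta/\sigma)$ are bounded by $e^{|\operatorname{Im}\zeta|}$ on strips that exhaust the plane. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function with the same bound. By (A2), the second derivative of the limit at $0$ has modulus at most $1$. Therefore $|\Phi''(0)|\le(1+o(1))\sigma^2$.

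Together with (7), this gives
$$
\log(3+4\nu/C)=\frac{\pi\sigma}4\ge\Bigl(\frac\pi2-o(1)\Bigr)\sqrt{L/C}.
$$
This holds for every sequence of such estimators, which proves the lower bound.

**Upper bound.** Fix $\delta\in(0,1/2)$, and define the even entire function
$$
\varphi(x)=\frac12\Bigl\{1-\cos(2x)\frac{\sin\delta x}{\delta x}\Bigr\}.
$$
It satisfies $\varphi(0)=0$ and $|\varphi(x)|\le e^{(2+\delta)|\operatorname{Im}x|}$. For real $|x|\le\delta$, we have $\varphi(x)\ge\sin^2x\ge(1-\delta)x^2$. For real $|x|\ge\delta$, the factor $|\sin(\delta x)/(\delta x)|$ is bounded away from $1$. Thus, for some $c_\delta>0$,
$$
\min\{(1-\delta)x^2,\ c_\delta\}\le\varphi(x)\le1\qquad(x\in\mathbb R).
$$

Let $a=(1-\delta)^{-2}\sqrt{L/C}$, which tends to infinity, and put
$$
f(y)=\varphi\Bigl(a\operatorname{artanh}\sqrt{(1-\delta)y}\Bigr).
$$
Because $\varphi$ is even, $f$ is holomorphic for $|y|<1/(1-\delta)$. The function $\operatorname{artanh}$ maps the unit disk onto the strip $|\operatorname{Im}\zeta|<\pi/4$. Hence
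$$
|f|\le K_a:=e^{(2+\delta)\pi a/4}\le e^{2a},
$$
and the Taylor coefficients of $f$ satisfy $f_0=0$ and $|f_l|\le K_a(1-\delta)^l$. Since $\operatorname{artanh}x\ge x$ on $[0,1)$,
$$
\min\{(1-\delta)^2a^2y,\ c_\delta\}\le f(y)\le1\qquad(0\le y\le1).\tag{8}
$$

Let $\tilde f$ be the Taylor polynomial of $f$ of degree $D=\lceil3a/\delta\rceil$. On $[0,1]$,
$$
|f(y)-\tilde f(y)|\le yK_a(1-\delta)^D/\delta\le ye^{-a}/\delta .
$$
By (8), eventually $f(y)\ge c_\delta y$ there. Hence $\tilde f=(1+o(1))f$ uniformly on $[0,1]$. Also $D^2/k=O(1/C)\to0$, so eventually $D\le k/2$, and $w_j=1+o(1)$ uniformly in $j$.

Apply Lemma 3.4 to $Q=(1-\delta)C\tilde f$. For $1\le j\le k$ we have $y_j\ge1/L$, so (8) gives
$$
(1-o(1))\min\{(1-\delta)^{-1},\ (1-\delta)c_\delta C\}\le w_jQ(y_j)\le(1+o(1))(1-\delta)C.
$$
Eventually all these values lie in $[1,C]$. As $Q(0)=0$, the estimator $T_Q$ is then $C$-calibrated. Moreover $\nu(T_Q)\le2CK_a/\delta$, so
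$$
\log\frac{\nu_{n,k}(C)}C\le\frac{(2+\delta)\pi}{4(1-\delta)^2}\sqrt{\frac LC}+\log\frac2\delta .
$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### B.3. Proof of Proposition 4.4

**Upper bound.** Adding a constant to $h$ does not change $\hat V_u$, so assume $\theta=0$. Then
$$
\hat\Theta=\sum_{i,j=1}^k\binom ki\binom kjH_{ij},
$$
where $H_{ij}$ is the average of $g_i(X_A)g_j(X_{A'})$ over disjoint sets of sizes $i$ and $j$.

Group these products by $A\cup A'$. Different groups are orthogonal, and the average within a group has $L^2$ norm at most $\|g_i\|_2\|g_j\|_2$. Hence $\|H_{ij}\|_2\le\binom n{i+j}^{-1/2}\|g_i\|_2\|g_j\|_2$.

The ratio $\binom ni\binom nj/\binom n{i+j}$ is nondecreasing in each of $i$ and $j$, by log-concavity of binomial coefficients. It is therefore at most $\Gamma^2$. Since $\hat V_u^-\le|\hat\Theta|$,
$$
\mathrm E\hat V_u^-\le\|\hat\Theta\|_2\le\Gamma\Bigl(\sum_j\sqrt{V_j}\Bigr)^2\le k\Gamma V.
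$$
The stated values of $\Gamma$ and the bound $\Gamma\le4^k$ follow from $\Gamma^2=\binom{2k}k\,(n)_k/(n-k)_k$, which decreases in $n$.

**Lower bound.** Take $h=x_1\cdots x_k$ on $\{-1,1\}$, with $p=\Pr(X_1=-1)$. Then $\theta=\{(1-z)/(1+z)\}^k$. Any unbiased $T$ satisfies the polynomial identity
$$
G_T(z)=G_{U_n^2}(z)-(1-z)^{2k}(1+z)^{n-2k}.
$$
Evaluate it at $z=e^{2i\phi}$, where $\sin^2\phi=2k/n$. On the unit circle, $|G_Y(z)|\le2^n\mathrm E_{1/2}|Y|$. At $p=1/2$, we have $V=\mathrm EU_n^2=\binom nk^{-1}$. Thus, by (A4),
$$
\mathrm E_{1/2}|T|+V\ge\Bigl(\frac{2k}n\Bigr)^k\Bigl(1-\frac{2k}n\Bigr)^{(n-2k)/2}\ge\frac{1}{2k^{1/4}}\binom n{2k}^{-1/2}=\frac{\Gamma V}{2k^{1/4}},
$$
with the convention $0^0=1$. Finally, $\mathrm ET^-=(\mathrm E|T|-V)/2$. ∎

### B.4. Proof of Theorem 4.2

By Theorem 4.3, there is an absolute constant $C_0\ge2$ such that
$$
\sqrt{L/C}\le\log\{\nu_{n,k}(C)/C\}\le2\sqrt{L/C}\qquad\text{whenever }C\ge C_0\text{ and }L/C\ge C_0.\tag{9}
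$$
Take $c_3\le C_0^{-2}$. Since $k\ge1/c_3$, decreasing $c_3$ lets us assume that $k$ exceeds any given absolute constant.

For $C\ge C_0$, the theorem follows from (9), because $1/C\le\log\frac C{C-1}\le2/C$ and $k\le L\le2k$. It remains to treat $C\le C_0$.

**Step 1: upper bound.** The case $C=1$ follows from Proposition 4.4, so let $C>1$.

For $\eta\in(0,1]$, put $N=\lceil\pi/\sqrt\eta\,\rceil$ and define
$$
F_\eta(y)=\Bigl(\frac{\sin N\phi}{N\sin\phi}\Bigr)^2,\qquad\text{where }\ \sin^2\phi=\frac{\sin^2(\pi/N)}\eta\,y.
$$
This is a polynomial in $y$ of degree $N-1\le\pi/\sqrt\eta$, with $F_\eta(0)=1$ and $F_\eta(\eta)=0$. Since $\sin^2(\pi/N)\le\eta$, the angle $\phi$ is real for $y\in[0,1]$, so $0\le F_\eta\le1$ there. Since $\sin(\pi/N)\ge2/N$, we also have $F_\eta\le1/4$ on $[\eta,1]$.

Put
$$
s=\Bigl\lceil\log_4\frac C{C-1}\Bigr\rceil,\qquad r=\lfloor2\pi\sqrt{Ls}\rfloor,\qquad D=2r.
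$$
As $C\le C_0$, we have $D=O\bigl(\sqrt{k\log\frac C{C-1}}\bigr)$. If $D>k/2$, then $\Psi_k(C)$ is of order $k$, and Proposition 4.4 suffices.

Otherwise $D=O(\Psi_k(C))$ and $s\le k$. Define
$$
F(y)=(1-y)^r\prod_{i=1}^sF_{y_i}(y).
$$
The product has degree at most $\sum_{i\le s}\pi\sqrt{L/i}\le2\pi\sqrt{Ls}$, so $\deg F\le D$. Also $F(0)=1$ and $0\le F\le1$ on $[0,1]$.

The product vanishes at $y_j$ for $1\le j\le s$, and it is at most $4^{-s}$ at $y_j$ for $j>s$. By Lemma 3.4, $(w_j/w_0)(1-y_j)^r\le1$. Hence
$$
0\le(w_j/w_0)F(y_j)\le4^{-s}\qquad(1\le j\le k).
$$
With $Q=-F/w_0$, we obtain $(1-4^{-s})V\le\mathrm ET_Q\le V$. Thus $T_Q/(1-4^{-s})$ is $C$-calibrated. By Lemma 3.4 and (A3), its negative mass is at most $\frac43e^{D^2/k}12^D\le e^{4D}$, as required.

**Step 2: lower bound for $C=1+\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$.** Here $\varepsilon_0\le1/2$ is a small absolute constant.

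Use the kernel (3) with $p_0=k/(2n)$. Then $z_0\le1/3$, $k/2\le nz_0\le2k/3$ and, by (A4), $\tau\le e^{-k/6}$. Let $T$ be $C$-calibrated with $\nu=\nu(T)<\infty$, and put
$$
g(y)=G_{U_n^2}(z_0y)-G_T(z_0y),\qquad\chi(y)=(1+z_0y)^{-n}.
$$
By Lemmas 3.1 and 3.2, on $[0,1]$ we have
$$
|g|\le1,\qquad|g-\chi|\le\varepsilon':=\varepsilon+2e^{-k/12}.
$$
On the unit disk, $|g|\le K:=3+2\nu$. Hence (6) applies.

For $0\le t\le\pi/4$,
$$
0\le\operatorname{Im}\tanh(x+it)=\frac{\sin2t}{\cosh2x+\cos2t}\le\tan t,
$$
so $\operatorname{Re}\tanh^2(x+it)\ge-\tan^2t$. We have $-\log(1-u)\le3u/2$ for $0\le u\le1/3$, and $t\le\tan t\le4t/\pi$. It follows that
$$
|\chi(\tanh^2(x+it))|\le(1-z_0\tan^2t)^{-n}\le e^{2kt^2},\qquad\chi(\tanh^2(it))\ge e^{kt^2/2}.\tag{10}
$$

Set $\bar\sigma=\max(\sigma,\sqrt k)$, $\Lambda=\bar\sigma^2/k\ge1$ and $t_0=4\bar\sigma/k$. If $2t_0>\pi/4$, then $\bar\sigma>\pi k/32$. Otherwise, the function $H(\zeta)=(g-\chi)(\tanh^2\zeta)$ is bounded and holomorphic for $0\le\operatorname{Im}\zeta\le2t_0$. By (6) and (10),
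$$
\sup_x|H(x)|\le\varepsilon',\qquad|H(it_0)|\ge e^{8\Lambda}-e^{4\Lambda}\ge2,\qquad\sup_x|H(x+2it_0)|\le2e^{128\Lambda}.
$$
Now (A1) gives $4\le2\varepsilon'e^{128\Lambda}$. In either case,
$$
\bar\sigma\ge\min\Bigl\{\frac{\pi k}{32},\ \sqrt{\frac k{128}\log\frac2{\varepsilon'}}\Bigr\}.
$$

We have $\log(2/\varepsilon')\ge\min\{\log(1/\varepsilon),k/12\}-1$. For small $\varepsilon_0$ and large $k$, the displayed minimum therefore exceeds $\sqrt k$, which forces $\sigma=\bar\sigma$. It is also at least a constant multiple of $\Psi_k(C)$. Since $\sigma=\frac4\pi\log(3+2\nu)$ and $\Psi_k(C)\ge\sqrt k$ is large, the lower bound follows.

**Step 3: lower bound for $1+\varepsilon_0\le C\le C_0$.** In this range, $\Psi_k(C)=O(\sqrt k)$. Monotonicity and (9) give
$$
\log\{\nu_{n,k}(C)/C\}\ge\log\{\nu_{n,k}(C_0)/C_0\}\ge\sqrt{k/C_0}.\qquad∎
$$

### B.5. Proof of Proposition 4.5

Let $a=c_0\sqrt k/\log k$ and $s=\lceil a^2\rceil$, where $c_0$ is a small absolute constant. Following Ingham (1934), put
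$$
\omega(x)=\prod_{i=1}^s\Bigl\{\frac{\sin(x/i)}{x/i}\Bigr\}^2,\qquad F(x)=\frac{\int_0^{eax}\omega}{\int_0^\infty\omega}.
$$
On $[0,1]$, $\omega$ is bounded below by an absolute positive constant. For integers $1\le t\le s$ and $x\ge et$, the first $t$ factors give $\omega(x)\le x^{-2}e^{-2(t-1)}$. Thus $F$ is odd, $|F|\le1$ on $\mathbb R$, and
$$
1-F(x)=O\bigl(e^{-2\min(ax,s)}\bigr)\qquad(x\ge0).\tag{11}
$$
Also $F$ is entire of exponential type at most $\sigma=2ea\sum_{i\le s}1/i$. For small $c_0$, we have $\sigma\le\sqrt k/100$.

Let $F_k$ be the Taylor polynomial of $F$ of degree $k$ at zero, and let $Z=n^{-1/2}\sum_iX_i$. The statistic $U_n=F_k(Z)$ is symmetric, and each of its monomials involves at most $k$ observations. It is therefore a U-statistic with a polynomial kernel of size $k$.

Use subscripts $0,+,-$ for the means $\mu=0,\ a/\sqrt n,\ -a/\sqrt n$, which lie in $[-1,1]$. Under each of these laws, $\|Z\|_{2k+2}\le a+\sqrt{2k+2}\le3\sqrt{k+1}$. By (A2) and Taylor's theorem,
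$$
\|F(Z)-F_k(Z)\|_2\le\frac{(3\sigma\sqrt{k+1})^{k+1}}{(k+1)!}\le e^{-k}.
$$
By (11), $F(x)\to\operatorname{sign}(x)$ as $k\to\infty$, so $\operatorname{Var}_0(U_n)\to1$.

The likelihood ratios with respect to $\mu=0$ are $e^{\pm aZ-a^2/2}$. Hence
$$
e^{a^2/2}\operatorname{Var}_\pm(U_n)\le2\mathrm E_0\bigl[\{1-F(Z)\}^2e^{aZ}\bigr]+2e^{a^2/2-2k}=O(1/a).
$$
Indeed, the regions $Z<0$ and $0\le Z\le a$ each contribute $O(1/a)$, and by (11) the region $Z>a$ contributes $O(e^{-7a^2/2})$.

Since $T\ge0$ and $1\le e^{aZ}+e^{-aZ}$,
$$
\operatorname{Var}_0(U_n)\le\mathrm E_0T\le e^{a^2/2}(\mathrm E_+T+\mathrm E_-T)=O(C/a).
$$
Thus $C$ is at least a constant multiple of $a$. ∎

## Appendix C. Proof of Results in Section 3

### C.1. Proof of Lemma 3.1

Multiplying the calibration inequalities by $(1+z)^n$ gives $v\le G_T\le Cv$. As $z\downarrow0$, we have $v(z)=n(u_0-u_1)^2z+O(z^2)$. This proves (a).

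For (b), use $|G_T(z)|\le G_{|T|}(z_0)$ and $\mathrm E|T|=\mathrm ET+2\mathrm ET^-$. For (c), nonnegativity of the coefficients gives $Cv(z_0)\ge G_T(z_0)\ge z_0G_T'(0)$. ∎

### C.2. Proof of Lemma 3.2

Let $I$ be the indicator of the all-zero sample. Then
$$
I=\prod_{i=1}^n\{q_0+(p_0-X_i)\}=\sum_{A\subset\{1,\dots,n\}}q_0^{\,n-|A|}\prod_{i\in A}(p_0-X_i).
$$
A set $A$ with $|A|\le k$ lies in a random subsample with probability $1/R_{|A|}$. So $U_n$ is the part of this sum with $|A|\le k$. Changing one observation of the all-zero sample gives
$$
u_0-u_1=\sum_{j=1}^k\binom{n-1}{j-1}p_0^{j-1}q_0^{n-j}=\Pr\{\mathrm{Bin}(n-1,p_0)<k\}.
$$

Under Bernoulli($p_0$), the terms of the sum for $I$ are orthogonal, and the term indexed by $A$ has second moment $q_0^n\,p_0^{|A|}q_0^{n-|A|}$. Since $(1+z_0)^n=q_0^{-n}$,
$$
G_{U_n^2}(z_0)=1-\tau,\qquad G_{(U_n-I)^2}(z_0)=\tau .
$$
Both polynomials are nondecreasing on $[0,z_0]$. This proves $v\le G_{U_n^2}\le1$ there.

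For $0\le z\le z_0$, put $\alpha=(1+z)^{n/2}\mathrm E_pU_n$ and $\alpha_0=(1+z)^{n/2}\mathrm E_pI=(1+z)^{-n/2}$. Then $\alpha^2=G_{U_n^2}(z)-v(z)\le1$. By Jensen's inequality, $(\alpha-\alpha_0)^2\le G_{(U_n-I)^2}(z)\le\tau$. Thus $|\alpha^2-\alpha_0^2|\le2\sqrt\tau$.

Finally, let $np_0=k-b^{2/3}$ and $x=b^{-1/3}$. The law $\mathrm{Bin}(n-1,p_0)$ has mean at most $k-b^{2/3}$ and variance at most $\min(np_0,nq_0)\le2b$. Chebyshev's inequality gives $u_0-u_1\ge1-2x$. Also
$$
nz_0=\frac{n(k-b^{2/3})}{n-k+b^{2/3}}\ge L\,\frac{1-x}{1+x}\ge L(1-2x).
$$
Now $(1-2x)^3\ge1-6x$ gives (4). ∎

### C.3. Proof of Lemma 3.3

Expand $\Delta$ in the terms $g_j(X_A)$. A term never appears if $A$ contains a whole pair, and it cancels if $A$ misses a pair. The constant also cancels. There remain $2^l\binom{n-2l}{j-l}$ sets of size $j$, each with coefficient $\pm\binom kj/\binom{n-l}j$. By orthogonality,
$$
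\mathrm E\Delta^2=2^l\sum_jV_j\,\frac{\binom nj}{\binom{n-l}j}\,\frac{\binom{n-2l}{j-l}}{\binom{n-l}j}=2^l\sum_jV_j\,\frac{(n)_l}{(n-j)_l}\,\frac{(j)_l}{(n-l)_l}.\qquad∎
$$

### C.4. Proof of Lemma 3.4

For $i<D$ and $j\le k$, we have $i\le(n-j)/2$ and $n-j\ge k$. Hence
$$
1\le w_j=\prod_{i=0}^{D-1}\Bigl(1-\frac i{n-j}\Bigr)^{-1}\le e^{D^2/k}.
$$
Using also $j/(n-j)\le y_j$ and $D\le n/4$,
$$
\frac{w_j}{w_0}=\prod_{i=0}^{D-1}\Bigl\{1+\frac{ij}{n(n-j-i)}\Bigr\}\le\exp\Bigl\{\frac{D^2j}{n(n-j)}\Bigr\}\le e^{Dy_j/4}.
$$

We next show that, for $0\le l\le D$, there are constants $\beta_{li}\ge0$ with
$$
w_jy_j^{\,l}=\sum_{i=0}^D\beta_{li}\,\psi_i(j)\qquad(0\le j\le k),\tag{12}
$$
where $\psi_0=1$. For integers $r,s\ge0$ with $r+s\le D$, define
$$
E_{r,s}(x)=\prod_{t=0}^{r-1}(x-t)\ \prod_{t=0}^{s-1}(n-D+1+t-x).
$$
If $r+s<D$, then $0\le r<n-D+1+s\le n$. So each of $x$ and $n-x$ is a nonnegative combination of $x-r$ and $n-D+1+s-x$. Its product with $E_{r,s}$ is therefore a nonnegative combination of $E_{r+1,s}$ and $E_{r,s+1}$.

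By induction from $E_{0,0}=1$, the polynomial $x^l(n-x)^{D-l}$ is a nonnegative combination of the $E_{i,D-i}$. Since $E_{i,D-i}(j)=(n-j)_D\,\psi_i(j)$, and $y_j$ is a fixed positive multiple of $j/(n-j)$, this proves (12).

Setting $j=0$ in (12) shows that $\beta_{l0}=w_0\mathbf 1\{l=0\}$. By Lemma 3.3, the nonnegative statistic $Y_l=\sum_{i=1}^D\beta_{li}J_i$ has
$$
\mathrm EY_l=\sum_{j=1}^k\bigl(w_jy_j^{\,l}-w_0\mathbf 1\{l=0\}\bigr)V_j\le e^{D^2/k}V.
$$
For $Q(y)=\sum_la_ly^l$, take $T_Q=\sum_la_lY_l$. ∎

## Appendix D. Proof of Theorem 5.1

By (1) and (5),
$$
W=\sum_{j=1}^k\Bigl(1-\frac1B+\frac{R_j}m\Bigr)V_j.
$$
Since $R_j\ge n/k\ge M$, we have $W\ge V$. Also $m=(n/k)^{d_*}\to\infty$. For $j=o(k)$, the bounds $(n/k)^j\le R_j\le\{n/(k-j)\}^j$ and $n/k\ge2$ give $R_j=(n/k)^{(1+o(1))j}$. In the same range, $L_j=(1+o(1))j$.

**Lower bounds.** A kernel of size $d\le k$ can be lifted to size $k$ by averaging it over the $d$-subsets of a subsample. This leaves $U_n$ unchanged and makes $V_j=0$ for $j>d$. For a lifted kernel,
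$$
V\le W\le(1+R_d/m)V.
$$
Thus an estimator that is $C$-calibrated for $W$ is $C(1+R_d/m)$-calibrated for $V$. Its two negative masses differ by a factor of at most $1+R_d/m$.

For (i), fix $\delta\in(0,1)$ and take $d=\lfloor(1-\delta)d_*\rfloor$. Then $R_d=o(m)$, and Theorem 4.1 at kernel size $d$ gives $C\ge(1-\delta-o(1))d_*$.

For (ii), take $d=\lfloor d_*/2\rfloor$. Eventually $R_d/m\le m^{-1/3}$. Apply Theorem 4.2 at kernel size $d$ with $C'=C(1+m^{-1/3})$. We always have $\log\frac{C'}{C'-1}\ge\frac1{2C}$. When $C=1$, we have $\log\frac{C'}{C'-1}\ge\frac13\log m\ge\frac{\log2}3d_*$. These bounds give the two claims.

**Upper bound in (i).** Let $\hat V^{(h)}\ge0$ be the average of $\{h(S)-h(S')\}^2/2$ over disjoint pairs, and put
$$
T=(1-1/B)\hat V_J+\hat V^{(h)}/m\ge0.
$$
Then
$$
\mathrm ET=\sum_{j=1}^k\Bigl\{\Bigl(1-\frac1B\Bigr)L_j+\frac{R_j}m\Bigr\}V_j\ge W.
$$

Take $d=\lceil d_*\rceil$, so that $R_d\ge m$. For $j\le d$, the coefficient of $V_j$ in $\mathrm ET$ is at most $L_d$ times its coefficient in $W$.

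The ratio $L_j/R_j$ is nonincreasing for $j\ge1$, because this is equivalent to $k(j+1)\le nj$. For $j>d$ we therefore have $L_j\le L_dR_j/m$, and the coefficient of $V_j$ in $\mathrm ET$ is at most $(L_d+1)R_j/m$. Hence
$$
\mathrm ET\le(L_d+1)W=(1+o(1))\,d_*W.\qquad∎
$$
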